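# The Exact Dimension of Full Expressiveness for BoxE

Claude

*Autonomous unpublished manuscript*

## Abstract

An embedding model for knowledge base completion is fully expressive if it can fit any assignment of truth values to facts. The main theorem on BoxE (Abboud et al., 2020) states that this model is fully expressive in dimension $N^{n-1}R$, for $N$ entities and $R$ relations of arity at most $n$. However, the optimal dimension has remained unknown. Here, we show that for knowledge graphs it is exactly
$$\Big\lceil \tfrac12\min\big\{NR,\ \tfrac{N(N+1)}2\big\}\Big\rceil$$
for every $N$ and every $R\ge 6$. For $R\le5$, the same formula is correct up to an additive constant. For arity $n\ge3$, we show that the original statement is false in every dimension, and we replace it. We characterize the knowledge bases that BoxE can represent, and prove that the optimal dimension for them is $\Theta(N^{n-1}\min\{R,N\})$ for each fixed $n$.

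## 1 Introduction

Knowledge bases (KBs) store facts $r(e_1,\dots,e_n)$, and knowledge graphs (KGs) are KBs whose relations are all binary. Embedding models predict missing facts by fitting a geometric representation to the known ones. Two basic questions about such a model are which KBs it can fit and how many dimensions it needs.

BoxE [1] represents entities by points that translate one another, and relations by boxes. Abboud et al. [1, Theorem 5.1] state that it fits every KB in dimension $N^{n-1}R$, and hence every KG in dimension $NR$. To our knowledge, this bound has been neither improved nor matched by a lower bound.

In this paper, we answer both questions for BoxE. Our contributions are the following:

- We determine the exact dimension of full expressiveness for all KGs with at least six relations, and determine it up to an additive $32$ otherwise. It is half of the known bound when $R\le N/2$, and it stops growing with $R$ once $R\ge(N+1)/2$.
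- We show that BoxE is not fully expressive beyond binary relations, and give a necessary and sufficient condition for it to fit a KB of any arity.
- We determine the dimension needed for these KBs up to a factor depending only on the arity. When no fact repeats an entity, the factor is $8$ for all arities.

The proofs are given in full in the appendix.

## 2 Knowledge Bases and Expressiveness

In this section, we fix terminology. A *vocabulary* has a set $\mathbf E$ of $N\ge1$ entities and a set $\mathbf R$ of $R\ge1$ relations. A *fact* is an expression $r(e_1,\dots,e_m)$, where $r\in\mathbf R$ has arity $m$ and $e_i\in\mathbf E$. It is *repetition-free* if the $e_i$ are distinct. In a binary fact $r(x,y)$, we call $x$ the *head* and $y$ the *tail*.

**Expressiveness.** Let $T$ and $F$ be disjoint sets of facts, called *true* and *false*. A configuration of a model *classifies* $(T,F)$ if it satisfies all facts in $T$ and none in $F$. The pair is *classifiable* if this is possible in some dimension. The model is *fully expressive in dimension $d$* if every pair is classified by a $d$-dimensional configuration [1, 10].

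## 3 Related Work

We review dimension bounds and limitations for region-based models, and then the combinatorial ideas that we use.

**Dimension bounds.** The construction of Abboud et al. [1] spends one coordinate on each pair of a relation and an entity, and it is our starting point. Later results give upper bounds for related models. BoxTE [13] extends the construction to temporal KGs, and ExpressivE [14] is fully expressive in dimension $O(NR)$. BoxLitE [12] embeds DL-Lite$^{\mathcal H}$ KBs faithfully, with a bound that again contains the term $NR$.

**Limitations of region-based models.** Convexity was identified as an obstruction by Gutiérrez-Basulto and Schockaert [9]. Charpenay and Schockaert [4] refuted the claim of [1] that BoxE captures every consistent set of rules from its rule language. Bourgaux et al. [2] used an exchange argument to show that BoxE cannot always combine facts with mutual exclusion, and Leemhuis and Kutz [16] found further limits of box semantics. These results concern rules and ontologies, whereas ours concern facts alone.

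**Boxicity and Ferrers dimension.** Roberts [15] showed that graphs on $v$ vertices have boxicity at most $\lfloor v/2\rfloor$, with complements of perfect matchings as extremal examples. Our lower bound for KGs adapts these examples. Chandran, Das and Shah [3] proved the bound $\lceil v/4\rceil$ for bipartite graphs. The level sets in our proofs are Ferrers relations [6], and viewing one interval coordinate as two such relations is a known idea [5]. The upper bounds for boxicity do not carry over, because they let every vertex choose its own interval length, while a BoxE entity can only translate.

## 4 Box Embeddings

In this section, we recall BoxE and illustrate the idea behind our upper bound.

**Representation.** A $d$-dimensional configuration gives each entity $e$ a base position $p(e)\in\mathbb R^d$ and a bump $b(e)\in\mathbb R^d$. It gives each $m$-ary relation $r$ closed axis-aligned boxes $r^{(1)},\dots,r^{(m)}$. The fact $r(e_1,\dots,e_m)$ *holds* if
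$$p(e_i)+\sum_{j\ne i}b(e_j)\in r^{(i)}\qquad\text{for all } i. \tag{1}$$
The left-hand side is the *final embedding* at position $i$. This is the semantics of the expressiveness proof in [1], and our theorems refer to it. For ranking, BoxE uses a score that sums, over all $i$, a distance between the final embedding and $r^{(i)}$.

**Coordinates.** A *coordinate* is a one-dimensional configuration, and it *rejects* the facts that do not hold in it. A $d$-dimensional configuration is a list of $d$ coordinates, and a fact holds if none of them rejects it. Coordinates that reject nothing can always be added.

**Example 1.** Take distinct binary relations $r,s$, an entity $k$, and sets $A,B\subseteq\mathbf E\setminus\{k\}$. Let $p(k)=1$ and $p=-1$ on $B$. Let $b(k)=-1$ and $b=1$ on $A$. All other values are $0$. Set $r^{(1)}=[-2,1]$ and $s^{(2)}=[-1,2]$, and let all other intervals be $[-2,2]$. This coordinate rejects exactly the facts $r(k,y)$ with $y\in A$ and $s(k,y)$ with $y\in B$. ∎

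One coordinate can thus store two rows of the KG, one in the bumps and one in the base positions. However, each row loses one entry, here $r(k,k)$ and $s(k,k)$. An exact bound requires recovering these entries at no cost.

## 5 Model Properties

We first determine the optimal dimension for KGs, and then turn to higher arities.

### 5.1 Full expressiveness on knowledge graphs

Let $D(N,R)$ be the least dimension in which BoxE is fully expressive for $N$ entities and $R$ binary relations.

**Theorem 1.** *Let $\Delta=\big\lceil\frac12\min\{NR,\binom{N+1}2\}\big\rceil$. If $R\ge6$ or $2R\ge N+1$, then*
$$D(N,R)=\Delta .$$
*In all remaining cases, $\Delta\le D(N,R)\le\Delta+32$.*

For the lower bound, we build a KG in which no coordinate can reject more than two false facts. For the upper bound, we pair rows along the edges of a multigraph on the entities, so that an entry lost by one row is recovered by another row with the same head. A matching argument either provides this multigraph or finds many rows that can be replaced by few columns.

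The exact formula covers all three KG benchmarks of [1]. For instance, on the vocabulary of YAGO3-10 ($N=123{,}182$, $R=37$), the earlier bound is $4{,}557{,}734$, and the optimum is $2{,}278{,}867$.

### 5.2 Expressiveness on higher-arity knowledge bases

The extension to higher arities in [1] reserves coordinates for ordered tuples of entities. The sum in (1), however, does not depend on the order of its terms, and no other construction can avoid this problem.

**Example 2.** For distinct entities $x,y,z$, let
$$T=\{r(x,y,z),\,r(y,z,x),\,r(z,x,y)\},\qquad F=\{r(x,z,y),\,r(y,x,z),\,r(z,y,x)\}.$$
Each entity has the same final embedding in all six facts, and it occupies every position in $T$. Hence, if all of $T$ holds, then so does all of $F$. Moreover, the scores of $T$ and of $F$ have the same sum, so no score threshold separates them either. Appending fixed entities gives the same conclusions for every arity $n\ge3$. ∎

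We now identify all such obstructions. The *context* $c_i(\phi)\in\mathbb N^{\mathbf E}$ of a fact $\phi$ counts how often each entity occurs at positions other than $i$. Let $C_T(r,i,e)$ be the set of contexts $c_i(\psi)$ of the $r$-facts $\psi\in T$ that have $e$ at position $i$.

**Definition 1.** The *closure* $\mathrm{cl}(T)$ consists of the facts $\phi=r(e_1,\dots,e_m)$ such that $c_i(\phi)\in\operatorname{conv}C_T(r,i,e_i)$ for every $i$.

**Theorem 2.** *Let $n\ge2$ be the maximal arity. A pair $(T,F)$ is classifiable by BoxE if and only if $F\cap\mathrm{cl}(T)=\emptyset$. In that case, dimension $\gamma_nN^{n-1}\min\{R,N\}$ suffices, where $\gamma_n$ depends only on $n$.*

Thus $\mathrm{cl}(T)$ is exactly what BoxE is forced to infer from $T$. Theorem 1 and the next result show that the order of this bound is optimal for every fixed $n$. For repetition-free facts, we also obtain the dependence on $n$.

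**Theorem 3.** *Let all relations have arity $n\ge3$, and let $N\ge2n$. Let $D_n^*(N,R)$ be the least dimension that suffices for every classifiable pair of sets of repetition-free facts. Then*
$$\frac18\binom N{n-1}\min\{nR,N\}\ \le\ D_n^*(N,R)\ \le\ \binom N{n-1}\min\{nR,N\}.$$

For $n\ge4$, this upper bound is smaller than $N^{n-1}R$ by a factor of at least $(n-1)!/n$.

## 6 Summary

We determined the exact dimension in which BoxE becomes fully expressive on KGs with at least six relations. For higher arities, where full expressiveness fails, we characterized the representable KBs and found the optimal order of their dimension. We leave open whether the additive constant for $R\le5$ can be removed, and what the sharp constants are for $n\ge3$.

## A Proof of Theorem 1 (Knowledge Graphs)

We may assume that every fact is either true or false. Write $F_r=\{(x,y): r(x,y)\in F\}$, and let $F_r^\top$ be its transpose. For a coordinate, put $f(x,y)=p(x)+b(y)$. The coordinate rejects $r(x,y)$ exactly when $f(x,y)\notin r^{(1)}$ or $f(y,x)\notin r^{(2)}$.

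Call a coordinate *sound* if it rejects only false facts. A configuration classifies $(T,F)$ exactly when its coordinates are sound and together reject all of $F$.

### A.1 The lower bound

Let $\mathbf E=\mathbb Z_N$ and $\mathbf R=\{r_0,\dots,r_{R-1}\}$. For each $s<\min\{R,N/2\}$, make all facts $r_s(x,x+s)$ false. If $N$ is even and $R>N/2$, also make $r_{N/2}(x,x+N/2)$ false for $0\le x<N/2$. All other facts are true. There are $\min\{NR,\binom{N+1}2\}$ false facts, and they have two properties:

1. Each set $\{x,y\}$, possibly with $x=y$, is the entity set of at most one false fact.
2. Distinct members of any $F_r$ differ in both entries.

Fix a sound coordinate, and let $x^*$ maximize $p$ and $y^*$ maximize $b$. Let $u$ be the upper end of any of its intervals. By soundness, $U=\{(x,y):f(x,y)>u\}$ is contained in some $F_r$ or $F_r^\top$. If $(x,y)\in U$, then $(x^*,y)$ and $(x,y^*)$ are also in $U$, so Property 2 gives $(x,y)=(x^*,y^*)$.

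Hence every fact rejected by an upper end has entity set $\{x^*,y^*\}$. By Property 1, there is at most one such fact. The same argument applies to lower ends. Each coordinate therefore rejects at most two facts, and $D(N,R)\ge\Delta$.

### A.2 Building a coordinate from two halves

A *half* consists of sets $X,Y\subseteq\mathbf E$ with weights $\alpha:X\to\mathbb R$ and $\beta:Y\to\mathbb R$. Weights are zero unless specified. Its *level sets* are
$$\{(x,y)\in X\times Y:\alpha(x)+\beta(y)\ge t\},\qquad t\in\mathbb R.$$
The half *covers* $r(x,y)$ if some level set $U$ satisfies $(x,y)\in U\subseteq F_r$ or $(y,x)\in U\subseteq F_r^\top$. Its *transpose*, obtained by exchanging $(X,\alpha)$ with $(Y,\beta)$, covers the same facts.

**Lemma A.1.** *If two halves $(X,Y,\alpha,\beta)$ and $(X',Y',\alpha',\beta')$ satisfy $X\cap X'=Y\cap Y'=\emptyset$, then one sound coordinate rejects all facts that either of them covers.*

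*Proof.* Scaling all weights by a small positive constant and adding $5/2$ preserves the families of level sets. We may therefore assume that all weights lie in $[2,3]$. Let $p$ be $\alpha$ on $X$, $-\alpha'$ on $X'$, and $0$ elsewhere. Define $b$ in the same way from $\beta$ and $\beta'$.

Then $f\ge4$ on $X\times Y$ and $f\le3$ elsewhere. So every level set of the first half, including the empty one, equals $\{f>u\}$ for some $u\ge3$. Likewise, every level set of the second half equals $\{f<l\}$ for some $l\le-3$.

For each $r$, choose $r^{(1)}=[l,u]$ to exclude exactly the largest level set of each half that is contained in $F_r$. Choose $r^{(2)}$ in the same way for $F_r^\top$. This coordinate is sound and rejects all covered facts. ∎

In particular, any half can be combined with the *empty half*, which has $X=Y=\emptyset$.

**Rows.** Let $\bot$ be a symbol outside $\mathbf E$. For $j\in\mathbf E\cup\{\bot\}$, the *row $r$ of $k$ sent to $j$* is the half with
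$$X=\{k\},\qquad Y=\{y\ne j:(k,y)\in F_r\}.$$
We may give it one *peak* $a\in Y$ by setting $\beta(a)=1$, which makes $\{(k,a)\}$ a level set. Rows have the following properties.

- **(R1)** The row covers every false fact $r(k,y)$ with $y\ne j$. If it has peak $a$, it also covers every false fact $s(k,a)$, for all $s\in\mathbf R$.
- **(R2)** A row of $k$ sent to $j$ and a row of $j$ sent to $k$ fit in one coordinate, even if $j=k$.

For (R2), transpose the second row. It then has $k\notin X'$ and $Y'=\{j\}$, so Lemma A.1 applies.

### A.3 The upper bound for $2R\ge N+1$

The half with $X=\{x\}$ and $Y=\{y\}$ covers all false facts with entity set $\{x,y\}$. There are $\binom{N+1}2$ entity sets, and Lemma A.1 lets us combine the halves of:

- any two disjoint sets, and in particular any two distinct singletons;
- any two distinct two-element sets $\{x,y\}$ and $\{x,y'\}$, oriented as $(x,y)$ and $(y',x)$.

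If $N$ and $\binom N2$ are both odd, then $N\ge3$, and we first pair one singleton with a disjoint two-element set. We then pair singletons with singletons and two-element sets with two-element sets. At most one set remains, and it gets its own coordinate. This uses $\lceil\frac12\binom{N+1}2\rceil$ coordinates, which equals $\Delta$ when $2R\ge N+1$.

From now on, we assume $2R\le N$. Thus $N\ge2$ and $\Delta=\lceil NR/2\rceil$.

### A.4 The upper bound for $R\ge6$

For entities $k,j$, let $\Phi_k(j)=\{r:(k,j)\in F_r\}$, and put $\Phi_k(\bot)=\emptyset$. Define
$$J_k=\{j\in\mathbf E\setminus\{k\}:\ \text{there is no } r \text{ with } \Phi_k(j)=\Phi_k(k)=\{r\}\}.$$
The next lemma uses peaks to recover the entries that rows lose.

**Lemma A.2.** *Consider a multiset of $R$ destinations in $\mathbf E\cup\{\bot\}$ that contains $k$ and some $j\in J_k$. The $R$ rows of $k$ can be sent to these destinations, one row to each, and given peaks, so that they cover all false facts with head $k$.*

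*Proof.* We identify the rows with their relations. List the distinct destinations as $j=j_1,j_2,\dots,j_t=k$, with multiplicities $m_1,\dots,m_t\ge1$.

If $\Phi_k(k)\ne\emptyset$, choose $g\in\Phi_k(k)$ with $\Phi_k(j)\ne\{g\}$, and give row $g$ the peak $k$. Such a $g$ clearly exists when $|\Phi_k(k)|\ge2$. When $|\Phi_k(k)|=1$, it exists because $j\in J_k$.

We process $i=1,\dots,t-1$, maintaining that at most one unsent row has a peak. At the start of step $i$, at least $m_i+1$ rows are unsent.

- **Case 1: some unsent row $s\in\Phi_k(j_i)$ has no peak.** Give $s$ the peak $j_i$ and leave it unsent. Send $m_i$ other unsent rows to $j_i$, including the one that already had a peak, if there is one.
- **Case 2: there is no such row.** Then at most one unsent row belongs to $\Phi_k(j_i)$. Send $m_i$ unsent rows outside $\Phi_k(j_i)$ to $j_i$. If $i=1$ and $g$ is defined, include $g$ among them. This is possible because $\Phi_k(j)\subseteq\{g\}$ and $\Phi_k(j)\ne\{g\}$ imply $\Phi_k(j)=\emptyset$.

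Both cases preserve the invariant. Finally, send the remaining $m_t$ rows to $k$. Row $g$ was sent to $j\ne k$, and a row with peak $j_i$, $i<t$, was sent after step $i$. So no row is sent to its own peak, and all peaks are valid.

Now let $r(k,y)$ be false. Row $r$ covers it unless that row was sent to $y$. If it was, then either $y=k$ and $g$ is defined, or $y$ was processed in Case 1. In both situations some row has peak $y$, and (R1) applies. ∎

We now construct the configuration.

**Step 1: Choosing destinations.** Among all partial maps $h:\mathbf E\to\mathbf E$ with $h(k)\in J_k$ and at most three preimages per entity, take one with a largest domain. Let $K_0$ be the set on which $h$ is undefined, and let $\delta=|K_0|$. Let $K$ be the smallest superset of $K_0$ such that $k\in K$ and $h(k')\in J_k$ imply $k'\in K$. Put $Z=\bigcup_{k\in K}J_k$, so that $K=K_0\cup h^{-1}(Z)$.

Every $z\in Z$ has exactly three preimages, by the usual augmenting-path argument. Indeed, there are distinct entities $k_0,\dots,k_t$ with $k_0\in K_0$, $h(k_{i+1})\in J_{k_i}$ for $i<t$, and $z\in J_{k_t}$. If $z$ had fewer preimages, we could reassign $k_i\mapsto h(k_{i+1})$ for $i<t$ and $k_t\mapsto z$, which enlarges the domain. Hence
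$$|K|=\delta+3|Z|. \tag{2}$$

For $k\in K$, the set $\Phi_k(k)$ is a singleton $\{r_k\}$. Otherwise $J_k=\mathbf E\setminus\{k\}$, and (2) gives $N\ge3(N-1)$, which contradicts $N\ge2$. Since $J_k\subseteq Z$, we obtain
$$\Phi_k(y)=\{r_k\}\qquad\text{for all } k\in K \text{ and } y\in\{k\}\cup(\mathbf E\setminus Z). \tag{3}$$

**Step 2: Building a multigraph on $\mathbf E$.** We allow parallel edges, loops, and *dangling* edges, which join an entity to $\bot$. A loop has two ends at its entity and contributes $2$ to the degree.

Give each entity $k$ its *own edge*, which goes to $h(k)$ if $k\notin K_0$ and is dangling otherwise. All entities now have degree at most $4$. Add a loop at every $k\notin K$, which raises its degree to at most $6\le R$.

Next, attach free edge ends to each $k\notin K$ until its degree is exactly $R$. Join the free ends in pairs arbitrarily. If one is left over, make it a dangling edge. There are at most $\delta+1$ dangling edges, so the total number $m$ of edges satisfies
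$$2m\le R(N-|K|)+4|K|+\delta+1. \tag{4}$$

**Step 3: One coordinate per edge.** For $k\notin K$, the $R$ edge ends at $k$ lead to a multiset of destinations that contains both $k$ and $h(k)\in J_k$. Place the rows of $k$ at these ends according to Lemma A.2.

For $k\in K$, place row $r_k$ on the own edge of $k$, sent to the other end of that edge. Place the empty half at every other edge end at $k$.

By (R2) and Lemma A.1, each edge yields one sound coordinate. These coordinates reject all false facts whose head is outside $K$.

**Step 4: The columns of $Z$.** For $z\in Z$ and $r\in\mathbf R$, take the half with $X=\{x\ne z:(x,z)\in F_r\}$ and $Y=\{z\}$. Any two such halves for the same $z$ satisfy Lemma A.1 once one of them is transposed. Thus $\lceil R/2\rceil|Z|$ further sound coordinates reject all false facts $r(x,z)$ with $z\in Z$ and $x\ne z$.

Now consider a false fact $r(k,y)$ with $k\in K$. If $y\in Z\setminus\{k\}$, it has just been rejected. Otherwise $r=r_k$ by (3). Row $r_k$ was sent either to $\bot$ or to $h(k)\in Z\setminus\{k\}$, and hence not to $y$. So the fact was rejected in Step 3. All false facts are now rejected.

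**Step 5: Counting.** The dimension is $d=m+\lceil R/2\rceil|Z|$. By (2) and (4),
$$2d\le NR+1-(R-5)\,\delta-\big(3R-12-2\lceil R/2\rceil\big)|Z|.$$
The factor $3R-12-2\lceil R/2\rceil$ is $0$ for $R=6$, and it is at least $2R-13>0$ for $R\ge7$. Therefore $2d\le NR+1$, that is, $d\le\lceil NR/2\rceil$.

### A.5 The upper bound for $R\le5$

We show that the false facts of a single relation $r$ can be rejected by at most $(N+13)/2$ sound coordinates. Write $A(x)=\{y:(x,y)\in F_r\}$. To *handle* an entity is to reject all false $r$-facts with that head.

**Pairs.** If $x\ne y$ and neither $(x,y)$ nor $(y,x)$ is in $F_r$, then one coordinate handles $x$ and $y$, by (R1) and (R2).

**Quadruples.** Let $x_1,x_2,y_1,y_2$ be distinct, and put $X=\{x_1,x_2\}$. Suppose that $X\times\{y_1,y_2\}\subseteq F_r$, and that each $A(y_i)$ either contains $X$ or is disjoint from it. Then two coordinates handle these four entities. For $i\in\{1,2\}$ and $i'=3-i$, coordinate $i$ combines the following halves by Lemma A.1:

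- The first has sets $X$ and $Y=A(x_i)\setminus\{y_{i'}\}$, with $\alpha(x_i)=1$ and $\beta(y_i)=2$. Its level sets include $X\times\{y_i\}$ and $(X\times\{y_i\})\cup(\{x_i\}\times Y)$.
- The second has sets $X'=A(y_{i'})\setminus X$ and $Y'=\{y_{i'}\}$.

A false fact $r(x_i,y)$ is rejected by coordinate $i$ if $y\ne y_{i'}$, and by coordinate $i'$ if $y=y_{i'}$. A false fact $r(y_i,x)$ with $x\notin X$ is rejected by coordinate $i'$. If instead $x\in X$, then $X\times\{y_i\}\subseteq F_r^\top$, so coordinate $i$ rejects it.

**Any 14 entities contain such a pair or quadruple.** We count as in [11], working within these 14 entities. Suppose that they contain no such pair. For each $y$, split the entities $x\ne y$ with $(x,y)\in F_r$ into two classes, according to whether $(y,x)\in F_r$. The 28 classes have total size at least $\binom{14}2=91$.

Since $\binom s2\ge3s-6$ for all integers $s\ge0$, the classes contain at least $3\cdot91-6\cdot28=105>91$ two-element subsets, counted with multiplicity. So some $\{x_1,x_2\}$ lies in two classes. These belong to distinct entities $y_1,y_2$, which gives a quadruple.

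We remove pairs and quadruples until $t\le13$ entities remain, and handle each remaining entity with its own coordinate. This uses $(N-t)/2+t\le(N+13)/2$ coordinates. Summing over $R\le5$ relations gives $D(N,R)\le NR/2+32.5$. Since $D(N,R)$ is an integer, $D(N,R)\le\Delta+32$. This completes the proof of Theorem 1. ∎

## B Proof of Theorem 2 (Characterization)

**Necessity.** The final embedding of an entity $e$ in a context $c$ is $p(e)+\sum_x c(x)b(x)$, which is an affine function of $c$. If all of $T$ holds, this function maps $C_T(r,i,e)$ into $r^{(i)}$. Boxes are convex, so it also maps the convex hull into $r^{(i)}$. Hence every fact of $\mathrm{cl}(T)$ holds.

**Sufficiency.** We construct coordinates that reject no fact of $T$ and together reject every fact outside $\mathrm{cl}(T)$.

**Step 1: Certificates.** Let $c\in\mathbb N^{\mathbf E}$ have total $|c|\le n-1$. Let $V(c)$ be the set of vectors in $\mathbb N^{\mathbf E}$ with the same total whose support is contained in that of $c$. A *certificate* is a pair $(c,Q)$ with $Q\subseteq V(c)$ and $c\notin\operatorname{conv}Q$. Since $|V(c)|\le n^{n-1}$, there are at most $nN^{n-1}2^{n^{n-1}}$ certificates.

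For every certificate, there is a vector $b\in\mathbb R^{\mathbf E}$ such that
$$b\cdot c'\le b\cdot c-1\quad\text{for all } c'\in\mathbb N^{\mathbf E} \text{ of total } |c| \text{ with } c'\in Q \text{ or } c'\notin V(c). \tag{5}$$
To find it, first choose $b$ on the support of $c$ by strictly separating $c$ from $\operatorname{conv}Q$ and scaling. Any choice works if $Q=\emptyset$. Then make $b$ sufficiently negative outside that support.

**Step 2: Coordinates.** Call a pair $(r,i)$ a *position*. A triple $(r,i,e)$ *fits* $(c,Q)$ if $r$ has arity $|c|+1$ and $C_T(r,i,e)\cap V(c)=Q$.

Suppose that $P$ is a set of positions and $A$ is a set of entities such that all triples in $P\times A$ fit $(c,Q)$. Define a coordinate with bumps $b$ as in (5). Let $p=0$ on $A$, and let $p$ be sufficiently negative elsewhere. Give the intervals at positions in $P$ the upper end $b\cdot c-\frac12$. Place all other interval ends so far out that they reject nothing.

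This coordinate rejects no fact of $T$. At a position in $P$, this follows from (5) if the entity is in $A$, and from the choice of $p$ otherwise. On the other hand, for $(r,i,e)\in P\times A$, it rejects every $r$-fact that has entity $e$ and context $c$ at position $i$.

**Step 3: Counting.** The triples that fit a given certificate form a union of at most $nR$ products with $|P|=1$. They also form a union of at most $N$ products with $|A|=1$. We use the smaller family, and so spend at most $\min\{nR,N\}$ coordinates per certificate.

Let $\phi=r(e_1,\dots,e_m)\notin\mathrm{cl}(T)$. Then $c=c_i(\phi)\notin\operatorname{conv}C_T(r,i,e_i)$ for some $i$. The pair $(c,\,C_T(r,i,e_i)\cap V(c))$ is a certificate that $(r,i,e_i)$ fits, so $\phi$ is rejected. The theorem follows with $\gamma_n=n^22^{n^{n-1}}$. ∎

**Remark.** Full expressiveness returns if bumps may depend on position, as the entity embeddings of Fatemi et al. [7] do. Replace $b(e_j)$ by $b_j(e_j)$ in (1), and use one coordinate for each $m$-ary relation $r$ and tuple $(a_2,\dots,a_m)$. Let $b_j$ be the indicator of $a_j$ for $2\le j\le m$, and let $p$ be the indicator of $\{e:r(e,a_2,\dots,a_m)\in F\}$. With $r^{(1)}=[0,m-1]$ and all other intervals wide, exactly these false facts are rejected. This modified model therefore satisfies the bound $N^{n-1}R$ of [1].

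## C Proof of Theorem 3 (Repetition-Free Facts)

### C.1 The upper bound

We use the construction of Appendix B, keeping only the certificates needed to reject $F$. All contexts of facts in $T\cup F$ are $0/1$ vectors of total $n-1$. For such a vector $c$, the only $0/1$ vector in $V(c)$ is $c$ itself. So only the $\binom N{n-1}$ certificates $(c,\emptyset)$ with $c$ of this form are needed, and each costs at most $\min\{nR,N\}$ coordinates.

### C.2 The lower bound

**Step 1: A coloring.** Let $\mathbf E=\{0,\dots,N-1\}$, and let $q\in\{N,N+1\}$ be odd. A *cell* is a pair $(e,M)$ with $M\subseteq\mathbf E$, $|M|=n-1$ and $e\in\mathbf E\setminus M$. Adapting the sum coloring of Graham and Sloane [8], we give it the color $2e+\sum_{x\in M}x \pmod q$. Two distinct cells have different colors in each of these situations:

- (a) they have the same $M$;
- (b) they have the same $e$, and their sets $M$ differ by one exchange;
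- (c) they have the same set $M\cup\{e\}$.

Assign the $\min\{nR,q\}$ largest color classes to distinct positions $(r,i)$. A cell is *forbidden* at a position if it belongs to the class assigned there. Since $N\ge2n$, the total number of forbidden cells is at least
$$\frac{\min\{nR,q\}}q\,(N-n+1)\binom N{n-1}\ \ge\ \frac12\binom N{n-1}\min\{nR,N\}. \tag{6}$$

**Step 2: The knowledge base.** A repetition-free fact $r(e_1,\dots,e_n)$ *uses* the cell $(e_i,\{e_j:j\ne i\})$ at position $(r,i)$. Let $T$ consist of the repetition-free facts that use no cell at a position where it is forbidden. Let $F$ consist of the other repetition-free facts. A $0/1$ vector is not a convex combination of other $0/1$ vectors, so $F\cap\mathrm{cl}(T)=\emptyset$. By Theorem 2, $(T,F)$ is classifiable.

We claim that, for every position $(r,i)$ and cell $(e,M)$, some fact uses this cell at $(r,i)$ and uses no forbidden cell at its other positions. Put $S=M\cup\{e\}$. Consider the pairs $(j,x)$ with $j\ne i$ and $x\in M$ such that $(x,S\setminus\{x\})$ is forbidden at $(r,j)$. They form a matching, by (c) and because no color is assigned twice. Extend this matching to a bijection between the $n-1$ indices $j\ne i$ and $M$, and then shift the bijection cyclically. Since $n-1\ge2$, the result avoids the matching, which proves the claim.

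Now take any configuration that classifies $(T,F)$, and put $f(e,M)=p(e)+\sum_{x\in M}b(x)$. If $(e,M)$ is not forbidden at $(r,i)$, the fact given by the claim is true, so $f(e,M)\in r^{(i)}$. If it is forbidden, that fact is false, while its other final embeddings lie in their boxes by the previous sentence. Hence
$$f(e,M)\notin r^{(i)}\iff(e,M)\text{ is forbidden at }(r,i). \tag{7}$$

**Step 3: Each coordinate excludes at most four cells.** Restrict the configuration to one coordinate. For each position, consider the cells whose value $f(e,M)$ exceeds the upper end of its interval. These sets are nested. By (7), they are also pairwise disjoint. So at most one of them, say $U$, is nonempty, and all cells of $U$ have the same color.

Order the entities by non-increasing $b$, and let $B_t$ consist of the first $t$ entities. If $(e,M)\in U$, then $M$ consists of the first $n-1$ entities other than $e$. Otherwise, exchanging a member of $M$ for an earlier entity outside $M\cup\{e\}$ would give another cell of $U$, contrary to (b). Thus either $M=B_{n-1}$ or $M\cup\{e\}=B_n$. By (a) and (c), $U$ contains at most one cell of each kind.

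The same argument applies to lower ends, so the coordinate excludes at most four cells in total. By (7), every forbidden cell is excluded by some coordinate. Dividing (6) by $4$ gives the lower bound. ∎
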